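# Oblivious Distributed Median Finding by Comparisons Needs $(2-o(1))\lg n$ Steps with $n^{o(1)}$-Item Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to find the $k$th smallest of $n$ items, $k\le\lceil n/2\rceil$, on a complete network whose processors start with one item each and receive one message per step. Berman and Fukuyama gave an $O(\log n)$ time algorithm, and a lower bound $\lg n$ that selection shares with counting. We raise this bound for comparison-based algorithms that are *oblivious*, meaning that their communication schedule does not depend on the data. If a message carries $n^{o(1)}$ items, such an algorithm needs $\lg n+\lg k-o(\log n)$ steps, which is $(2-o(1))\lg n$ for the median. This holds with randomization, extra processors and unlimited control bits. The bound is tight when a message may carry $O(\log n)$ items and counters: with shared randomness, $\lg n+\lg k+2$ oblivious steps and $2n$ messages suffice with high probability. The main tool is a shrinkage argument for shallow formulas whose nodes hold few items but may compute arbitrarily with the outcomes of comparisons.

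**Keywords:** distributed selection, oblivious algorithm, time lower bound, formula size, shrinkage

## 1 Introduction

In the distributed $k$-selection problem, each of $n$ completely connected processors is given one item, and a designated processor must learn the $k$th smallest. A processor can send one message and receive one message in a step. By symmetry we assume $k\le\lceil n/2\rceil$.

Berman and Fukuyama [3] solved the problem in $O(\log n)$ steps with $O(n\log\log n)$ messages, each the size of one item. They also gave the lower bound $\lg n$ for a class of problems containing selection, summation and counting. A tree of messages counts, or finds the minimum, in $\lceil\lg n\rceil$ steps. We ask how close selection can come to this time.

The principal technique of [3] is to let the processors simulate comparator networks. Such a simulation is *comparison-based*, and it is *oblivious*: who talks to whom is fixed in advance. An oblivious algorithm can, however, do much more than a comparator network. It can copy items, remember all it has received, and count the items below a pivot. Our bound applies to this larger class.

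The following earlier results are the closest. Logarithmic time for selection is also known on the EREW PRAM with linear work [5] and for randomized gossip [4]. Kuhn, Locher and Wattenhofer [9] proved the bound $\Omega(D\log_D n)$ on specially constructed networks of diameter $D$. Depth bounds above $\lg n$ are known for comparator networks [15], and Kulikov and Podolskii [10] proved lower bounds for shallow monotone threshold circuits computing majority. Khrapchenko's theorem [8] implies that a formula of binary min and max gates needs $k(n-k+1)$ leaves to select the $k$th smallest. That argument goes through Boolean threshold functions, which become easy once counters can be sent. Beame, Liew and Pătraşcu [2] allow arbitrary computation and prove the time bound $\Omega(n\log\log_S n)$ for oblivious sequential median finding in space $S$. For the class we consider, we know of no previous bound with a leading constant above 1.

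Our first result also accounts for partial dependence of the schedule on the data. Say that step $t$ has *fan-in* $d_t\ge1$ if, once the random bits are fixed, each processor has at most $d_t$ possible senders in that step, taken over all inputs. An oblivious algorithm has $d_t=1$ for all $t$.

**Theorem 1.** *Let $1\le k\le\lceil n/2\rceil$ and $w\ge1$. Suppose that a comparison-based algorithm, possibly randomized, finds the $k$th smallest of $n$ distinct, randomly ordered inputs in $T$ steps with probability at least $2/3$. Suppose also that no processor receives more than $w$ items in a step. Then*
$$\sum_{t=1}^T\lg(1+d_t)\ \ge\ \lg n+\lg k-O\Big(\sqrt{\lg n\cdot\lg(w\lg n)}\Big).$$
*In particular, $T\ge\lg n+\lg k-o(\log n)$ if the algorithm is oblivious and $w=n^{o(1)}$. The numbers of processors, messages and control bits are unrestricted.*

The message size of [3] corresponds to $w=1$. For oblivious comparison-based algorithms with such messages, the time $(1+o(1))\lg n$ is therefore impossible unless $k=n^{o(1)}$. The median takes asymptotically at least twice as long as counting.

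We derive Theorem 1 from a size bound for *comparison formulas*, defined in Section 2. These are trees in which each node passes at most $c$ items to its parent, together with any information about the comparisons made below it. We call $c$ the capacity.

**Theorem 2.** *Let $n\ge2$, $1\le k\le\lceil n/2\rceil$ and $c,\tau\ge1$, and put $\kappa=\lg(2c\tau^2)$. A comparison formula of capacity at most $c$ and depth at most $\tau$ that selects the $k$th smallest item on at least $2/3$ of the input orders has at least*
$$\frac{nk}{3\tau\cdot2^{30\sqrt{\kappa\lg(2k)}}}$$
*leaves.*

Thus Khrapchenko's bound survives arbitrary counting, up to a factor $n^{o(1)}$, when capacity and depth are $n^{o(1)}$. The proof adapts three classical ideas: shrinkage under random restrictions [14, 6], Nechiporuk's count of the subformulas that avoid a variable [13], and the square-root uncertainty in locating the median from part of the input [12, 2].

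Our third result shows that Theorem 1 is tight for messages of logarithmically many items.

**Theorem 3.** *Suppose that the $n$ processors share random bits, and that a message may hold $O(\log n)$ items and $O(\log n)$ counters of $O(\log n)$ bits. There is an oblivious comparison-based algorithm with at most $\lg n+\lg k+2$ steps and $2n$ messages that, on every input, finds the $k$th smallest item with probability $1-O(n^{-3})$ and otherwise reports failure. If the sender of the last message may depend on the data, $\lg n+\frac12\lg k+2$ steps suffice.*

The last sentence shows that the bound on $T$ in Theorem 1 needs obliviousness. The full algorithm of [3] is itself not oblivious, because one of its phases computes addresses from the data. On a network of small degree, however, the fan-in is small automatically.

**Corollary 1.** *On every network of maximum degree $\Delta=n^{o(1)}$ whose links all carry $n^{o(1)}$ items per round, every comparison-based algorithm that finds the median of $n$ items with probability at least $2/3$ needs $(2-o(1))\log_{\Delta+1}n$ rounds, whether or not it is oblivious.*

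Section 2 fixes the terminology. Section 3 develops restrictions of comparison formulas, which give Theorem 2 in Section 4. We prove Theorem 1 and its corollary in Section 5 and Theorem 3 in Section 6. Section 7 lists open problems.

## 2 Terminology and Basic Facts

The inputs $x_1,\dots,x_n$ are distinct; an algorithm can break ties by index. Steps are synchronous and local computation is free.

In a *comparison-based* algorithm, a message consists of copies of input items and a control string. Items are indivisible. Every decision, including the choice of control strings and addresses, depends on their values only through comparisons between items stored at one processor. For the lower bound we allow shared random bits, extra processors without inputs, and control strings of any length. We require only the index of the $k$th smallest item as the output.

A *comparison formula* $F$ on $n$ inputs is a rooted tree whose inner nodes have one or two children. Each leaf is blank or labelled by an index. An index may label any number of leaves, including none. On a given input, each node $v$ has a *state*, taken from an arbitrary set. The state determines a set $H(v)$ of indices, whose items $v$ is said to *hold*. The rules are as follows.

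- A leaf has a constant state. It holds the item of its label, or nothing if it is blank.
- The *pool* of an inner node $v$ is the union of the sets held by its children. The state of $v$ is a function of the children's states and the relative order of the items in the pool. The set $H(v)$ is contained in the pool.

The output is an index determined by the state of the root. The *size* $L(F)$ is the number of leaves. The *capacity* is the maximum of $|H(v)|$ over all nodes and inputs. A *subformula* consists of a node and all its descendants, and is regarded as a formula on the same $n$ inputs.

We use three standard facts in Section 6. First, $m$ processors can combine their data by an associative operation along a binomial tree, with $\lceil\lg m\rceil$ oblivious steps and $m-1$ messages. Second, a hypergeometric variable $Z$ of mean $\mu$ satisfies
$$\Pr(|Z-\mu|\ge a)\le2\exp\Big(-\frac{a^2}{2\mu+2a/3}\Big).\tag{1}$$
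Third, a sum $Z$ of martingale differences bounded in absolute value by $b_1,b_2,\dots$ satisfies
$$\Pr(|Z|\ge a)\le2\exp\Big(-\frac{a^2}{2\sum_i b_i^2}\Big).\tag{2}$$
See [7, Chapter 2] for both inequalities.

## 3 Restricting a Formula to a Window of Ranks

In this section and the next, the input order is uniformly random. All formulas have capacity at most $c$ and depth at most $\tau$. Put
$$K=2c\tau^2,\qquad\kappa=\lg K\ge1.$$

A *window* is a set $I=\{a+1,\dots,a+W\}$ of $W\ge2$ consecutive ranks. With respect to $I$, we use the following terms.

- An item is *live* if its rank is in $I$.
- A node is *quiet* if no pool in its subformula contains two live items. A quiet node holds at most one live item.
- A *first meeting* is a node that is not quiet but whose children are all quiet.

The subformulas of distinct first meetings are disjoint. Every node that is not quiet has a first meeting in its subformula. Let $N_I(F)$ be the expected number of first meetings, and write
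$$M_r(F)=N_{\{r,r+1\}}(F).$$

A *restriction* $\rho$ specifies which input has each rank outside $I$. Given $\rho$, the set of live inputs is fixed and their order is uniformly random.

**Lemma 1.** *The restriction $\rho$ determines the quiet nodes, their states, the first meetings, and the pools of the first meetings.*

*Proof.* Proceed upward from the leaves, which are quiet and have constant states. If a child of $v$ is not quiet, then $v$ is neither quiet nor a first meeting. Otherwise $\rho$ determines the children's states, and hence the pool of $v$.

If this pool contains two live items, $v$ is a first meeting. If it contains at most one, $v$ is quiet. In that case $\rho$ determines the order of the pool, because any item that is not live lies below all live items or above all of them. So $\rho$ determines the state of $v$. ∎

Suppose that the root is not quiet under $\rho$. We define a formula $F_\rho$ on the $W$ live inputs. Its inner nodes are the nodes of $F$ that are not quiet. Each quiet child of such a node becomes a leaf, labelled by the live item it holds, or blank if there is none. All nodes keep their states from $F$, but are regarded as holding only their live items.

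This is a comparison formula. Its leaves have constant states by Lemma 1. At an inner node, the children's states determine the original pool, whose order follows from $\rho$ and the order of its live part. Neither capacity nor depth increases.

If the root is quiet under $\rho$, we read $L(F_\rho)$ and all $M_s(F_\rho)$ as zero.

**Lemma 2.** *We have $\mathbb E_\rho L(F_\rho)\le2\tau N_I(F)$. If $r,r+1\in I$, then $M_r(F)=\mathbb E_\rho M_{r-a}(F_\rho)$.*

*Proof.* Every inner node of $F_\rho$ lies on the path from a first meeting to the root. Such a path has at most $\tau$ nodes, and each has at most two children. This gives the first statement.

A pool containing the items of ranks $r$ and $r+1$ belongs to a node that is not quiet for $I$. Hence these two items share a pool at exactly the same nodes in $F$ and $F_\rho$. Their ranks among the live items are $r-a$ and $r-a+1$, which gives the second statement. ∎

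The next lemma bounds the size of a restricted formula through the meetings of a single pair in smaller formulas.

**Lemma 3.** *Let $\ell>0$, and let $G_1,G_2,\dots$ be the maximal subformulas of $F$ of size at most $\ell$. If $r,r+1\in I$, then*
$$N_I(F)\le\frac{L(F)}{\ell}+\frac{W^2}{2}\sum_iM_r(G_i).$$

*Proof.* By disjointness, at most $L(F)/\ell$ first meetings have a subformula of size greater than $\ell$. Every other first meeting lies in some $G_i$.

Fix a node $v$ of $G_i$ and a restriction under which it is a first meeting for $I$. By Lemma 1 we can fix two live inputs that are in its pool whatever the live order is. With probability $1/\binom W2$, their ranks form the set $\{r,r+1\}$. Then $v$ is also a first meeting for $\{r,r+1\}$, since its children remain quiet for this smaller window.

So $v$ is a first meeting for $I$ with probability at most $\binom W2$ times the corresponding probability for $\{r,r+1\}$. Sum over $v$. ∎

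## 4 A Nearly Quadratic Size Bound for Comparison Formulas

We prove Theorem 2 by showing that $M_k(F)$ is not much larger than $L(F)/(nk)$. We begin with a bound on the average over all ranks.

**Lemma 4.** *Every formula $F$ on $n$ inputs satisfies $\sum_{r=1}^{n-1}M_r(F)\le c\tau L(F)/n$.*

*Proof.* Let $L_i$ be the number of leaves labelled $i$. Let $U_i$ be the set of nodes whose subformula has no such leaf, but whose parent's subformula has one. There are at most $\tau L_i$ possible parents, each with at most one child in $U_i$. Thus $|U_i|\le\tau L_i$.

Fix an input. Let $v$ be a first meeting for $\{r,r+1\}$, and let $x_i$ and $x_j$ have ranks $r$ and $r+1$. Trace $x_j$ from $v$ down to a leaf labelled $j$, through nodes that hold it. The subformula of $v$ has a leaf labelled $i$, so this path contains a node $u\in U_i$. That node holds the successor of $x_i$.

The map $(r,v)\mapsto(i,u)$ is injective, because $i$ determines $r$ and the first meetings for one $r$ have disjoint subformulas. Therefore
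$$\sum_rM_r(F)\le\sum_i\sum_{u\in U_i}\Pr(u\text{ holds the successor of }x_i).$$

For $u\in U_i$, the set $H(u)$ is determined by the relative order of the inputs other than $x_i$. Given that order, $x_i$ falls into one of $n$ equally likely gaps. At most $c$ of them immediately precede an item held by $u$. Each probability above is thus at most $c/n$, and $\sum_iL_i\le L(F)$. ∎

A formula for the median may try to concentrate all these meetings at the middle rank. A small formula reads too few inputs to do so.

**Lemma 5.** *Let $n$ be even, $r=n/2$ and $L=L(F)\le n/4$. For each integer $\delta$ with $1\le\delta\le n/(8\sqrt L)$,*
$$M_{r-\delta}(F)+M_{r+\delta}(F)\ge M_r(F).$$

*Proof.* Let $m\le L$ be the number of distinct labels in $F$. If $m\le1$ there are no meetings, so assume $m\ge2$. The behaviour of $F$ depends only on the relative order of these $m$ inputs, which is independent of the set of ranks they occupy.

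A meeting for $\{p,p+1\}$ requires both ranks to be in that set. Classifying the set by its number $s$ of ranks below $p$, we obtain
$$M_p(F)=\sum_{s=0}^{m-2}a_s\,f_s(p),\qquad f_s(p)=\binom{p-1}{s}\binom{n-p-1}{m-2-s},$$
where $a_s\ge0$ does not depend on $p$.

Put $g=n/2-1$. For $0\le s\le m-2$,
$$\binom{g+\delta}{s}\binom{g-\delta}{s}=\binom gs^2\prod_{j=0}^{s-1}\Big(1-\frac{\delta^2}{(g-j)^2}\Big).$$
Here $g-j>n/4$, so each factor of the product is at least $1-1/(4L)$. Applying the identity to $s$ and to $m-2-s$ gives
$$f_s(r-\delta)f_s(r+\delta)\ge\Big(1-\frac1{4L}\Big)^{m-2}f_s(r)^2\ge\frac34f_s(r)^2.$$
By the inequality of arithmetic and geometric means, $f_s(r-\delta)+f_s(r+\delta)\ge f_s(r)$. Multiply by $a_s$ and sum. ∎

We can now bound the meetings at the middle rank by applying Lemma 4 inside the window supplied by Lemma 5.

**Lemma 6.** *Let $n=2^h$ and $L=L(F)\le n/4$. Then*
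$$M_{n/2}(F)\le\Phi\,\frac{L}{n^2},\qquad\text{where }\ \Phi=64K\cdot2^{2\sqrt{h\kappa}}.$$

*Proof.* Put $r=n/2$, $R=2^{\sqrt{h\kappa}}$ and $D=\lfloor n/(8\sqrt L)\rfloor$. Take the window $I=\{r-D,\dots,r+D+1\}$, of size
$$W=2D+2>\frac{n}{4\sqrt L}.$$
Let $G_i$ be the maximal subformulas of size at most $L/R$. Then
$$
\begin{aligned}
\frac W2M_r(F)&\le\sum_{p=r-D}^{r+D}M_p(F)&&\text{by Lemma 5,}\\
&=\mathbb E_\rho\sum_{s=1}^{W-1}M_s(F_\rho)&&\text{by Lemma 2,}\\
&\le\frac{c\tau}{W}\,\mathbb E_\rho L(F_\rho)&&\text{by Lemma 4,}\\
&\le\frac KW\Big(R+\frac{W^2}2\sum_iM_r(G_i)\Big)&&\text{by Lemmas 2 and 3.}
\end{aligned}
$$
Since $W^{-2}\le16L/n^2$, this yields
$$M_r(F)\le32KR\,\frac L{n^2}+K\sum_iM_r(G_i).\tag{3}$$

We claim that $M_r(F)\le32R(K+K^2+\dots+K^j)L/n^2$ whenever $L\le\min(R^j,n/4)$. For $j=0$ the formula has one leaf and no meeting. For $j\ge1$, the $G_i$ have sizes at most $R^{j-1}$ and total size at most $L$. The claim follows from (3) by induction.

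Take $j=\lceil\sqrt{h/\kappa}\rceil$, so that $R^j\ge n$. As $K\ge2$, we have $K+\dots+K^j\le2K^j\le2K\cdot2^{\sqrt{h\kappa}}$. The lemma follows. ∎

A second induction removes the assumption on the size. It passes from $n$ inputs to about $\sqrt n$.

**Lemma 7.** *Let $n=2^h$ with $h\ge1$. Every formula $F$ on $n$ inputs satisfies*
$$M_{n/2}(F)\le2^{30\sqrt{h\kappa}}\,\frac{L(F)}{n^2}.$$

*Proof.* Use induction on $h$, writing $L=L(F)$. If $h\le4\kappa$, then $n^2\le2^{4\sqrt{h\kappa}}$, and the trivial bound $M_{n/2}(F)\le L$ suffices.

Let $h>4\kappa$. Then $h\ge5$, so $h'=\lceil h/2\rceil\le0.6h$. Take $W=2^{h'}$ and $I=\{n/2-W/2+1,\dots,n/2+W/2\}$. Apply Lemma 3 with $\ell=n/4$, and Lemma 6 to each $G_i$. Since $W^2\ge n$ and $\Phi\ge8$,
$$N_I(F)\le\frac{4L}n+\frac{W^2}2\,\Phi\,\frac L{n^2}\le\Phi\Big(\frac Wn\Big)^2L.$$
By Lemma 2 and the induction hypothesis,
$$M_{n/2}(F)=\mathbb E_\rho M_{W/2}(F_\rho)\le2^{30\sqrt{h'\kappa}}\,\frac{2\tau N_I(F)}{W^2}\le2^{24\sqrt{h\kappa}}\cdot2\tau\Phi\,\frac L{n^2}.$$
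Finally, $\lg\tau\le(\kappa-1)/2$ and $1\le\kappa<h/4$ give
$$\lg(2\tau\Phi)=7+\lg\tau+\kappa+2\sqrt{h\kappa}\le8\kappa+2\sqrt{h\kappa}\le6\sqrt{h\kappa}.$$
This completes the induction. ∎

Now let $F$ be as in Theorem 2, with size $L$. Consider the input orders on which the root is quiet for $\{k,k+1\}$. By Lemma 1, exchanging these two ranks divides those orders into pairs with the same output. The correct answers in a pair differ, so $F$ errs on at least half of these orders. The root is therefore quiet with probability at most $2/3$, and
$$M_k(F)\ge\frac13.$$

Let $W$ be the least power of two that is at least $\max(k,2)$. Then $k\le W\le2k$, and $I=\{k-W/2+1,\dots,k+W/2\}$ lies within $\{1,\dots,n\}$. Each first meeting for $I$ has at least two leaves with live labels below it. A given label is live with probability $W/n$, so $N_I(F)\le LW/(2n)$. Lemmas 2 and 7 give
$$\frac13\le M_k(F)=\mathbb E_\rho M_{W/2}(F_\rho)\le2^{30\sqrt{\kappa\lg W}}\,\frac{2\tau N_I(F)}{W^2}\le2^{30\sqrt{\kappa\lg(2k)}}\,\frac{\tau L}{nk}.$$
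This proves Theorem 2.

## 5 The Time Lower Bound on a Communication Network

Consider an algorithm as in Theorem 1, and put $\Lambda=\sum_t\lg(1+d_t)$. There is nothing to prove if $\Lambda\ge2\lg n$, so assume $T\le\Lambda<2\lg n$. By averaging, fix the random bits so that the algorithm is correct on at least $2/3$ of the input orders.

For each processor $p$ and time $t$ we build a formula $F_{p,t}$. Its root holds the items stored at $p$ after step $t$. The state of the root is the configuration of $p$, with items replaced by their indices, together with the relative order of those items.

The formula $F_{p,0}$ is a leaf, blank if $p$ has no input. For $t\ge1$ the construction has three parts.

1. For each possible sender $p'$ to $p$ in step $t$, take a fresh copy of $F_{p',t-1}$ and put one node above it. The state of this node describes the message from $p'$ to $p$, or says that none is sent. It holds the items in that message.
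2. Join these nodes by a balanced binary tree. Each of its nodes records its children's states and holds its whole pool. This is at most $w$ items, since $p$ receives them all in one step.
3. Join that tree and a fresh copy of $F_{p,t-1}$ under a root that computes the next configuration of $p$. Omit the tree if $p$ has no possible sender.

Because the algorithm is comparison-based, every node obeys the rules of Section 2. Step $t$ multiplies the maximum size by at most $1+d_t$, and adds at most $\lceil\lg d_t\rceil+2$ to the depth. The formula of the designated processor at time $T$ therefore has
$$\text{size}\le2^\Lambda,\qquad\text{depth}\le\Lambda+3T\le8\lg n,\qquad\text{capacity}\le1+wT\le3w\lg n.$$

Theorem 2 applies with $\tau=8\lg n$ and $\kappa=O(\lg(w\lg n))$. Taking logarithms,
$$\Lambda\ge\lg(nk)-\lg(24\lg n)-30\sqrt{\kappa\lg(2k)}.$$
Theorem 1 follows.

For Corollary 1, the possible senders to a processor are its neighbours. We may thus take $d_t=\Delta$ for all $t$, with $w=n^{o(1)}$. Theorem 1 gives $T\lg(\Delta+1)\ge(2-o(1))\lg n$.

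## 6 Selection in $\lg n+\lg k+2$ Steps with $2n$ Messages of $O(\log n)$ Items

We prove Theorem 3. The algorithm narrows an interval around the answer while it spreads the items in that interval over the rows and columns of a square. It then ranks them by counting. Its ingredients are the windows of Munro and Paterson [12], the random halving of mergeable summaries [1], and ranking by enumeration [11]. The time bound comes from performing the narrowing and the spreading in the same steps.

Let $n\ge4$ and $\lambda=100\lg n$. Let $q=4^h$ be the largest power of four not exceeding $\min(k,n/\lg n)$. Then $k/q\le4\lg n$.

Using the shared random bits, partition the processors uniformly into $q$ *blocks* of prescribed sizes $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. Index the blocks by $z\in\{0,1\}^{2h}$, and choose a leader in each. For $0\le t\le2h$, a *$t$-cube* is a set of $2^t$ indices that agree in all coordinates after the $t$th. For $t\ge1$, a $t$-cube $S$ is the union of two $(t-1)$-cubes $S_0$ and $S_1$.

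For a set $Z$ of items, write $Z[y]$ for the number of its items that are at most $y$. Let $X(S)$ be the set of items in the blocks of a $t$-cube $S$. Put
$$\omega_t=2^{\lfloor t/2\rfloor},\qquad\gamma_S=\frac{|X(S)|}{n\,\omega_t}.$$
Block sizes lie between $n/(2q)$ and $2n/q$, and $\omega_t^2\le2^t\le2\omega_t^2$. Hence
$$\frac{\omega_t}{2q}\le\gamma_S\le\min\Big(1,\frac{4\omega_t}q\Big),\qquad k\gamma_S\le\lambda\omega_t.\tag{4}$$

We define the following objects for each $t$-cube $S$.

- **The sample $Y(S)$.** It is $X(S)$ for $t=0$, and $Y(S_0)\cup Y(S_1)$ for odd $t$. For even $t>0$, sort that union and keep either its odd or its even positions, according to a fresh shared coin.
- **The interval $J(S)$.** It consists of the values $y\in J(S_0)\cap J(S_1)$ with $\big|Y(S)[y]-k\gamma_S\big|\le\lambda$. For $t=0$, only the inequality is required. If nonempty, $J(S)$ is a half-open interval whose endpoints are items or infinite.
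- **The sets $A_t(z)$ and $B_t(z)$, for $z\in S$.** The first consists of the items in those blocks of $S$ that agree with $z$ in all even coordinates. The second is defined in the same way with odd coordinates.

The *summary* of a set $Z$ on an interval $J$ consists of the endpoints of $J$, the number of items of $Z$ below $J$, and the sorted list of $Z\cap J$. It determines $Z[y]$ for every $y\in J$.

**Algorithm 1 for Finding the $k$th Smallest Input:**

1. In each block, collect the $\lfloor2\lambda\rfloor+1$ smallest items, or all items if there are fewer, at the leader along a binomial tree.
2. For $t=1,\dots,2h$, leaders whose indices differ only in coordinate $t$ exchange their summaries. Leader $z$ then computes the summaries of $Y(S)$, $A_t(z)$ and $B_t(z)$ on $J(S)$, where $S$ is its $t$-cube.
3. Let $J$ be the interval of the whole cube. Write $z=(u,v)$, with $u$ the odd and $v$ the even coordinates. Then $A_{2h}(z)=A^v$ depends only on $v$, and $B_{2h}(z)=B^u$ only on $u$. Leader $(u,v)$ forms the vector of the numbers $A^v[y]$ for $y\in B^u\cap J$. For each $u$, add these vectors over $v$ along a binomial tree.
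4. Forward the item whose sum is $k$, if any, along a binomial tree over $u$, and then to the designated processor.

A leader *gives up* if its interval is empty or one of its three updated lists has more than $50\lambda$ items. It then sends failure marks for the rest of the schedule, as does any processor that receives such a mark. If no item arrives at the designated processor, it reports failure. All messages thus have the size allowed in Theorem 3.

**Lemma 8.** *The leaders can perform the stated computations, and any item returned is the $k$th smallest. That item is returned if it lies in $J$ and no leader gives up.*

*Proof.* For a $0$-cube, (4) gives $k\gamma_S\le\lambda$. So $J(S)$ is defined by $X(S)[y]\le k\gamma_S+\lambda$, and the items collected in Step 1 determine all three initial summaries.

After exchange $t$, a leader restricts the summaries it knows to $J'=J(S_0)\cap J(S_1)$. Summaries of disjoint sets on $J'$ give the summary of their union. The position of each listed item in $Y(S_0)\cup Y(S_1)$ is known, as is the number of items below $J'$. The halving can therefore be performed on the summary. This gives $Y(S)[y]$ throughout $J'$, and hence $J(S)$.

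Let $z'$ be the partner of $z$. For odd $t$ we have $A_t(z)=A_{t-1}(z)\cup A_{t-1}(z')$ and $B_t(z)=B_{t-1}(z)$. For even $t$ the roles of $A$ and $B$ are exchanged. So the other two summaries are available as well.

The sets $A^v$ partition the input, so $\sum_vA^v[y]$ is the exact rank of $y$. The sets $B^u$ also partition it. If no leader gives up, Step 3 therefore ranks each item in $J$ exactly once. ∎

**Lemma 9.** *With probability $1-O(n^{-3})$, the $k$th smallest item lies in $J$ and no leader gives up.*

*Proof.* Let $y_r$ be the item of rank $r$. Fix a $t$-cube $S$, and write $\omega=\omega_t$, $\gamma=\gamma_S$ and $\sigma=\lceil2\lambda/\gamma\rceil$. Note that $2\lambda\le\sigma\gamma\le3\lambda$. We first show that for each rank $r\le k+\sigma$,
$$\Pr\Big(\big|Y(S)[y_r]-r\gamma\big|\ge\lambda\Big)\le4n^{-4}.\tag{5}$$

The variable $X(S)[y_r]$ is hypergeometric. By (4), its mean $r\gamma\omega$ is at most $4\lambda\omega^2$. By (1), it deviates from this mean by at least $\lambda\omega/2$ with probability at most $2e^{-3\lambda/100}\le2n^{-4}$.

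Now condition on the partition. The difference $\omega Y(S)[y_r]-X(S)[y_r]$ is the sum, over all $s$-cubes $S'\subseteq S$ with $1\le s\le t$, of
$$\omega_sY(S')[y_r]-\omega_{s-1}\big(Y(S'_0)[y_r]+Y(S'_1)[y_r]\big).$$
This term vanishes for odd $s$. For even $s$, given the coins of the lower levels, it is either zero or $\pm\omega_{s-1}$ with a fair sign. Ordered by level, the terms are martingale differences. Their squared bounds sum to
$$\sum_{s\text{ even},\ 2\le s\le t}2^{t-s}\,2^{s-2}\le\frac{\omega^2\lg n}4.$$
By (2), their sum has absolute value at least $\lambda\omega/2$ with probability at most $2e^{-\lambda^2/(2\lg n)}\le2n^{-4}$. This proves (5).

Apply (5) to every cube and to those of $r=k-\sigma,\ k,\ k+\sigma$ that are ranks. There are fewer than $2q$ cubes, so with probability $1-O(n^{-3})$ none of these deviations occurs. Then $y_k$ satisfies the defining inequality of every cube, and so lies in every $J(S)$. Moreover, whenever the items exist,
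$$Y(S)[y_{k-\sigma}]<k\gamma-\lambda\qquad\text{and}\qquad Y(S)[y_{k+\sigma}]>k\gamma+\lambda.$$
Thus all items in $J(S)$ have ranks strictly between $k-\sigma$ and $k+\sigma$.

The list of $Y(S)$ has at most $2\lambda+1$ items by the definition of $J(S)$. Each of $A_t(z)$ and $B_t(z)$ comprises at most $2\omega$ blocks, hence at most $4\omega n/q\le8\gamma n$ items. Its number of items with ranks strictly between $k-\sigma$ and $k+\sigma$ is hypergeometric, with mean at most $16\sigma\gamma\le48\lambda$. By (1), this number exceeds $50\lambda$ with probability at most $2n^{-4}$. There are at most $2q(2h+1)=O(n)$ such sets, and a union bound finishes the proof. ∎

The schedule of Algorithm 1 depends only on the random partition. Its number of steps is at most
$$(\lceil\lg n\rceil-2h)+2h+h+(h+1)=\lceil\lg n\rceil+\lg q+1\le\lg n+\lg k+2.$$
Its number of messages is at most $(n-q)+2hq+(q-1)+1\le2n$.

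After Step 3, at most one of the leaders holding a completed sum has an item of rank $k$. If the last sender may depend on the data, this leader sends the item directly to the designated processor. That saves $h$ steps and leaves at most $\lg n+\frac12\lg k+2$. This proves Theorem 3.

## 7 Concluding Remarks and Open Problems

Theorems 1 and 3 determine the time of randomized oblivious comparison-based selection up to $o(\log n)$, when the message size is between a sufficiently large multiple of $\log n$ items and $n^{o(1)}$ items. For the single-item messages of [3], the lower bound holds but we have no algorithm with a matching constant. The true constant for the median may exceed 2 in that case.

For $w=n^\alpha$, Theorem 1 gives $(2-O(\sqrt\alpha))\lg n$ oblivious steps for the median. The exact dependence on $\alpha$ is open.

Finally, Lemmas 1 and 4 use the assumptions that items are indivisible and are only compared. It would be interesting to know whether an oblivious algorithm that computes with the bits of long items can find the median in $(2-\varepsilon)\lg n$ steps, using messages the length of one item.
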